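# Strategic Classification from Revealed Elasticities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification of strategic agents in the model of Dong, Roth, Schutzman, Waggoner and Wu. Each agent has her own unknown convex, homogeneous manipulation cost, and the learner sees only her manipulated features. We ask whether it matters that the published score is *exactly* linear. With linear scores and logistic loss, the Stackelberg regret over $n$ rounds is $\Omega(\sqrt n)$. We show that if the score may differ from a linear one by any fixed $\varepsilon>0$ in the uniform norm, however small, then the regret in dimension $d$ falls to $O(d^4\log^6(nd))$, independently of $\varepsilon$. For hinge loss it is $O(\sqrt{n\log(2d)}+d^4\log^6(nd))$. The agents may be chosen adversarially, and their costs need not be smooth or strongly convex.

## 1 Introduction

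The operator of a spam filter sees the messages that spammers send, but not the messages they would have sent to a different filter. To improve the filter she needs to know how elastic the spammers are. The usual way to find out is to deploy filters that she believes are worse than her current one, and these experiments cost accuracy.

Dong et al. (2018) formalized this problem. In each round the learner publishes a linear score, and a new agent trades off her score against a private cost of manipulation. The learner is judged by her *Stackelberg regret*. This compares her loss with that of the best fixed linear score, evaluated on the responses that score would have induced. Dong et al. showed that convex homogeneous costs make the learner's losses convex, and they obtained regret $O(\sqrt d\,n^{3/4})$ through bandit convex optimization. With the best current bandit algorithms, their reduction gives $\tilde O(d^{3/2}\sqrt n)$ (Bakhtiari et al., 2026; He and Zhang, 2026).

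The benchmark in this problem is linear, but the published score need not be. Suppose the learner may deviate from a linear score by at most $10^{-100}$ at every point. This is too little to make her classifier noticeably better. Can it make her learn faster?

It can. Agents who optimize exactly will settle on a kink in the score however shallow it is, and the probability that they do so measures their elasticity. The learner can therefore run her experiments at a scale where they cost almost nothing.

### 1.1 Our Results and Techniques

We keep the agents, feedback, losses and benchmark of Dong et al., and allow scores that are uniformly within $\varepsilon$ of a feasible linear score. For every $\varepsilon>0$ we obtain regret $O(d^4\log^6(nd))$ for logistic loss, and an additional $O(\sqrt{n\log(2d)})$ for hinge loss (Corollary 1). The first bound replaces $\sqrt n$ by a power of $\log n$. The second removes the polynomial dependence on $d$ from the leading term. The nonlinearity is necessary: for logistic loss, linear scores have regret $\Omega(\sqrt n)$ already in one dimension (Theorem 2).

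The proof has two parts. First, we estimate the gradient of the learner's loss from a single response. Bounded variance would not suffice, because the losses may be nearly flat in some directions and arbitrarily curved in others. By combining a random grid of kinks with a random grid of small bonuses, we make the variance proportional to the *unknown local curvature* of the loss. Second, we show that noise of this kind permits polylogarithmic regret against an adversary. The algorithm is an ellipsoid method in homogeneous coordinates.

For general costs we use exact best responses, as Dong et al. do, and the scale of the grids is drawn from a non-explicit distribution. For well-conditioned quadratic costs, Appendix A gives an explicit algorithm with logistic regret $O(d^2\log n)$ that tolerates inverse-polynomial errors by the agents.

### 1.2 Further Related Work

Inferring elasticities from *bunching* is an idea from public economics, developed by Saez (2010) for kinks in a tax schedule and by Kleven and Waseem (2013) for jumps, or *notches*. Blomquist et al. (2021) show that a fixed kink does not identify an elasticity without assumptions on the population. We place the kinks at random and need no population model.

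Haghtalab et al. (2022) study the model of Dong et al. with non-myopic agents. Trachtenberg and Rosenfeld (2025) study how strategic responses affect nonlinear classifiers. Our use of nonlinearity is only for measurement.

Our optimization method is related to the bandit algorithms of Flaxman et al. (2005), Bubeck et al. (2021) and Fokkema et al. (2024). The closest is that of He and Zhang (2026), who also compose a sampling map with maps near the identity and integrate by parts against a density of the form we use. These papers assume function-value feedback, under which $\sqrt n$ regret is unavoidable. We handle constraints by shallow cuts, as in Grötschel et al. (1988). Our lower bound adapts the "uninformative price" argument of Broder and Rusmevichientong (2012).

## 2 Model and Preliminaries

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\mathbf e_i$ for the basis vectors. The learner knows the horizon $n\ge2$, a constant $R$, and a compact convex set $K$ with $\mathbb B\subseteq K\subseteq R\mathbb B$. Throughout, $C$ and $O(\cdot)$ hide constants that depend only on $R$.

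An oblivious adversary chooses agents $(x_t,y_t,f_t)$ with $|x_t|\le R$ and $y_t\in\{-1,1\}$. Each cost $f_t:\mathbb R^d\to\mathbb R$ is convex, positively homogeneous of degree $r_t\ge1+1/R$, and at least $1/R$ on the unit sphere. These are the three conditions of Dong et al., made uniform in $t$. Round $t$ runs as follows.

1. The learner publishes a score $S_t:\mathbb R^d\to\mathbb R$.
2. If $y_t=1$, the agent sends $\hat x_t=x_t$. If $y_t=-1$, she is *strategic* and sends any $\hat x_t\in\arg\max_z\,[S_t(z)-f_t(z-x_t)]$.
3. The learner sees $(\hat x_t,y_t)$ and pays $\ell(-y_tS_t(\hat x_t))$.

Here $\ell(a)=\log(1+\exp a)$ for logistic loss and $\ell(a)=(1+a)_+$ for hinge loss. Let $c_t(\beta)$ be the loss under the linear score $\langle\beta,\cdot\rangle$. The Stackelberg regret is
$$\mathcal R_S=\sum_{t=1}^n\ell(-y_tS_t(\hat x_t))-\min_{\beta\in K}\sum_{t=1}^nc_t(\beta).$$

**Definition 1.** A score $S$ is *$\varepsilon$-linear*, with linear part $\beta\in K$, if $|S(z)-\langle\beta,z\rangle|\le\varepsilon$ for all $z$.

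We use the following facts from Section 3 of Dong et al. For a strategic agent, the conjugate $F=f^*$ is finite, convex and homogeneous of degree $s=r/(r-1)$. Her best responses to $\beta$ form the set $x+\partial F(\beta)$, and
$$c(\beta)=\ell(\phi(\beta)),\qquad\phi(\beta)=-y\langle x,\beta\rangle+sF(\beta).$$
The same formulas hold for a non-strategic agent with $F=0$. In both cases $c$ is convex. Our assumptions give $s\le R+1$ and $0\le F(\beta)\le|\beta|\max\{1,(R|\beta|)^R\}$. Hence $F$ is bounded by $C$ and $C$-Lipschitz on $4R\mathbb B$.

We replace the hinge loss by $\frac1n\log(1+\exp(n(1+a)))$, which changes the regret by at most $1$. Both losses are then smooth, with $0<\ell'<1$ and $0<\ell''\le n$.

## 3 Gradients from a Single Response

Fix one round and drop the index $t$. A strategic agent facing $\beta$ reveals $x+\nabla F(\beta)$, whereas $\nabla\phi(\beta)=x+s\nabla F(\beta)$. The learner must estimate the difference $(s-1)\nabla F(\beta)$ without knowing $x$, $s$ or $F$.

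Fix an ellipsoid $\mu+P\mathbb B\subseteq K$ with $P$ invertible. Draw $\xi$ from the density $q(\xi)\propto(1-|\xi|^2)_+^k$, where $k=\lceil C(d+\log n)\rceil$, and put
$$\beta=\mu+P\xi,\qquad g(\xi)=P^\top\nabla c(\beta),\qquad J=\mathbb E\langle g(\xi),\xi\rangle.$$
The quantity $J$ measures the curvature of $c$ on the ellipsoid. It vanishes when $c$ is affine.

**Theorem 1.** *For every $\varepsilon>0$, the learner can draw an $\varepsilon$-linear score with linear part $\beta$, and compute a vector $\hat g$ from the response, so that for every agent:*

1. *her loss is almost surely within $1/n$ of $c(\beta)$;*
2. $\mathbb E\,\big|\mathbb E[\hat g\mid\xi]-g(\xi)\big|\le1/n$;
3. $\mathbb E|\hat g|^2\le VJ+W\|P\|^2+1/n$.

*Here $V=O(d^2\log^3(nd))$, with $W=0$ for logistic loss and $W=O(1)$ for hinge loss.*

After giving the construction, we prove the theorem in four steps.

1. We bound the probability of bunching by the curvature of $F$ (Claim 1).
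2. We compute the mean of the estimate when $F$ looks quadratic at the scale of the grids (Claim 2).
3. We choose a random scale at which every $F$ is likely to look quadratic (Claim 3).
4. We average over $\xi$.

### 3.1 The Score and the Estimate

Let $m=\lceil C\log(nd)\rceil$. Let $\Lambda=O(1)$ satisfy $s(s-1)F\le\Lambda^2$ on $K$ for all agents, and put $L=\Lambda+2$. Draw the following independently:

- uniform indices $i\in\{1,\dots,d\}$ and $j\in\{1-m,\dots,m\}$;
- uniform signs $\sigma,\sigma'$ and uniform shifts $\omega,\omega'\in[0,1]$;
- a pair $(\lambda,w)$, which equals $(L,-4L^2)$ with probability $1/2$, and otherwise has $\lambda$ uniform on $(0,L)$ and $w=4L\lambda$;
- a scale $\delta\le\min\{\varepsilon,2^{-m}\}$, from the distribution in Claim 3.

The pair $(\lambda,w)$ is chosen so that, for $0\le N\le L$,
$$\mathbb E\big[w(1-N/\lambda)_+\big]=-2L(L-N)+(L-N)^2=N^2-L^2.\tag{1}$$

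Put $e=P\mathbf e_i$ and $v=\beta+\sigma2^je$. Let $\kappa=4^j$ if $\sigma'=1$, and $\kappa=4^{j-1}$ otherwise. The *notches* and *kinks* are the families of hyperplanes
$$\mathcal N=\{z:\langle v,z\rangle\in2\delta\lambda(\omega+\mathbb Z)\},\qquad\mathcal Q=\{z:\langle e,z\rangle\in(2\delta^2/\kappa)(\omega'+\mathbb Z)\}.$$
Let $\Delta(z)$ be the distance from $\langle e,z\rangle$ to the second grid, and set $\psi(z)=\frac\kappa2(\delta^2/\kappa-\Delta(z))^2$. As a function of $\langle e,z\rangle$, this consists of parabolas of curvature $\kappa$ that meet in peaks on $\mathcal Q$, with slopes $\pm\delta^2$ there. The learner publishes
$$S(z)=\langle\beta,z\rangle+\begin{cases}\delta^2/2,&z\in\mathcal N,\\ \psi(z),&z\notin\mathcal N.\end{cases}$$
Since $0\le\psi\le\delta^4/(2\kappa)\le\delta^2/2$, this score is $\varepsilon$-linear and upper semicontinuous. Best responses therefore exist.

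Let $A$ be the event that $y=-1$ and $\hat x\in\mathcal Q\setminus\mathcal N$. The estimate is
$$Y=2m\,\sigma\sigma'w\,2^{-j}\,\mathbf 1_A,\qquad\hat g=\ell'(-yS(\hat x))\big(-yP^\top\hat x+d\,Y\mathbf e_i\big).$$
Declining a notch carries information about the gradient. Requiring a kink as well makes $Y$ usually vanish when the agent is inelastic in direction $e$.

### 3.2 Proof of Theorem 1

The first three steps concern a strategic agent. Almost surely $F$ is differentiable at $\beta$, and $v\ne0$ for all $j,\sigma$. Let $z^*=x+\nabla F(\beta)$. Let $\Gamma(z)\ge0$ be the utility she forgoes, under the linear score, by sending $z$ instead of $z^*$. For $u\ne0$, the definition of the conjugate gives
$$D_u(a):=F(\beta+au)-F(\beta)-a\langle\nabla F(\beta),u\rangle=\sup_z\big[a\langle u,z-z^*\rangle-\Gamma(z)\big].\tag{2}$$
By biconjugacy, the minimum of $\Gamma$ on $\{z:\langle u,z-z^*\rangle=\tau\}$ is $D_u^*(\tau)$.

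Write $G(a)=F(\beta+ae)$, and regard $G''$ as a measure. The target of $Y$ is $b=(s-1)G'(0)$. In Claims 1 and 2 we condition on $\xi$, $i$ and $\delta$.

**Claim 1.** *We have $\mathbb EY^2\le Cm^2\bar h$, where $\bar h=G''([-\delta^2,\delta^2])/(2\delta^2)$.*

*Proof.* We have $S\ge\langle\beta,\cdot\rangle+\psi$, with equality off $\mathcal N$. So on $A$ the response maximizes $\psi-\Gamma$. Put $\tau=\langle e,\hat x-z^*\rangle$. Optimality at a peak forces $\partial D_e^*(\tau)$ to meet $[-\delta^2,\delta^2]$. Equivalently,
$$\tau\in\partial D_e([-\delta^2,\delta^2]).\tag{3}$$
This interval has length $2\delta^2\bar h$. A uniformly shifted grid of spacing $2\delta^2/\kappa$ meets it with probability at most $\kappa\bar h\le4^j\bar h$. Finally, $Y^2\le Cm^24^{-j}\mathbf 1_A$. ∎

To measure how quadratic $G$ is near scale $\delta$, define
$$h=\frac{2D_e(\delta)}{\delta^2},\qquad\mathrm{err}=\min\Big\{1,\ \max_{\delta^3\le|a|\le\sqrt\delta}\Big|\frac{2D_e(a)}{a^2}-h\Big|\Big\}.$$

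**Claim 2.** *Fix $m$. Consider any sequence of agents and values of $(\beta,e,\delta)$ along which $\delta\to0$, $\mathrm{err}\to0$, and $(s(s-1)F(\beta),b,h)$ has a finite limit, written $(h_0,b,h)$. Then $b^2\le\Lambda^2h$ and*
$$\mathbb EY\to b\big(\min\{1,4^mh\}-\min\{1,4^{-m}h\}\big).$$

*Proof.* For real $M$ and small $a$, homogeneity gives
$$F(\beta+a(\beta+Me))=(1+a)^s\,G\Big(\frac{Ma}{1+a}\Big).$$
Expanding to second order and using $\mathrm{err}\to0$, we get for every fixed $a$
$$\frac{D_{\beta+Me}(a\delta)}{\delta^2}\to\frac{N_M^2a^2}2,\qquad\frac{D_e(a\delta^2)}{\delta^4}\to\frac{ha^2}2,\qquad N_M^2:=h_0+2Mb+M^2h.$$
Since $N_M^2\ge0$ for every $M$, we have $b^2\le h_0h\le\Lambda^2h$. Consequently $N_M\le\Lambda+|M|\sqrt h$.

When finite convex functions converge pointwise to $ha^2/2$, they and their one-sided derivatives converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 24.5). If $h>0$, the maximizers defining their conjugates stay bounded, so the conjugates converge to $\tau^2/(2h)$ in the same sense. If $h=0$, the conjugates tend to infinity at every $\tau\ne0$.

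Measured from $z^*$, the two grid shifts are still independent and uniform. We hold these relative shifts fixed along the sequence, together with $j,\sigma,\sigma',\lambda$.

*Notches.* Put $N=N_{\sigma2^j}$. The nearest point of the notch grid is at distance $\delta\tau$ from $\langle v,z^*\rangle$, with $\tau$ uniform on $[0,\lambda]$. The best net gain on $\mathcal N$, divided by $\delta^2/2$, tends to $1-\tau^2/N^2$. The maximum of $\psi-\Gamma$ lies in $[0,\delta^4/(2\kappa)]$. So if $\tau<N$, the agent eventually takes a notch. If $\tau>N$, she eventually avoids $\mathcal N$ and maximizes $\psi-\Gamma$. The latter case has probability $(1-N/\lambda)_+$.

*Kinks.* In that case, measure $\langle e,z-z^*\rangle$ in units of $\delta^2$ and utility in units of $\delta^4$. The nearest peak is at a point $p$ uniform on $(-1/\kappa,1/\kappa)$. The interval in (3) tends to $[-h,h]$, so if $|p|>h$ she eventually avoids $\mathcal Q$.

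Suppose $|p|<h$. The limiting objective has positive left derivative and negative right derivative at $p$. If $\kappa h<1$, it is strictly concave. If $\kappa h\ge1$, it is convex between consecutive peaks, and $p$ is strictly the best peak. Either way $p$ is its unique maximizer, so the actual maximizers converge to $p$. By convergence of derivatives, the actual objectives eventually increase up to $p$ and decrease after it, on a fixed neighborhood. The maximizer is therefore eventually $p$ itself.

We conclude that
$$\Pr(A\mid j,\sigma,\sigma',\lambda)\to(1-N/\lambda)_+\min\{1,\kappa h\}.$$
Multiplying the last factor by $\sigma'$ and averaging gives $\chi_j/2$, where
$$\chi_j=\min\{1,4^jh\}-\min\{1,4^{j-1}h\}.$$
If $\chi_j\ne0$, then $4^jh<4$, so $N\le L$ and (1) applies. Also $\mathbb E_\sigma[\sigma(N^2-L^2)]=2^{j+1}b$. By bounded convergence, $\mathbb EY\to b\sum_j\chi_j$, and the sum telescopes. ∎

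A single scale need not suit every cost, but a random scale does. The proof is in Appendix B.

**Claim 3.** *For every $\zeta\in(0,1/2)$ there is a finitely supported distribution of $\delta\in(0,\zeta]$, depending only on $\zeta$ and $R$, such that $\mathbb E_\delta\int_{-1}^1\mathrm{err}\,d\xi_i\le\zeta$ for every agent, ellipsoid, index $i$, and value of the other coordinates $\xi_{-i}$ with $|\xi_{-i}|\le1$.*

We now carry out the last step. Write $o(1)$ for quantities that vanish as $\zeta\to0$, uniformly over agents and ellipsoids, with $n$ and $d$ fixed. The learner takes $\zeta$ small enough.

**Replacing the response by $z^*$.** On each line in direction $\mathbf e_i$, the density $q$ is largest at $\xi_i=0$. The marginal density of $\xi_i$ is proportional to $(1-\xi_i^2)^{k+(d-1)/2}$, so it is $O(\sqrt k)$ at zero. Hence for any function $H\ge0$,
$$\mathbb EH(\xi)\le C\sqrt k\sup_{|\xi_{-i}|\le1}\int_{-1}^1H(\xi)\,d\xi_i.$$
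This gives $\mathbb E\,\mathrm{err}=o(1)$. The derivative of $F$ along a line is monotone and bounded, so $\int_{-1}^1D_e(\pm\delta)\,d\xi_i\le C\delta^2$. Thus $\mathbb E_\xi D_e(\pm\delta)\le C\sqrt k\,\delta^2$ and $\mathbb Eh\le C\sqrt k$.

Every best response has $\Gamma(\hat x)\le\delta^2/2$. By (2),
$$|\langle u,\hat x-z^*\rangle|\le\max_\pm D_u(\pm\delta)/\delta+\delta/2.$$
For $u=\beta$, homogeneity makes the right side $O(\delta)$. So $-yS(\hat x)=\phi(\beta)+O(\delta)$, which proves part 1. For each $u=P\mathbf e_l$, the right side is bounded and has mean $o(1)$. Therefore $\hat g$ is within $o(1)$ in $L^2$ of
$$\tilde g=\ell'(\phi)\big(-yP^\top z^*+d\,Y\mathbf e_i\big).$$
These conclusions also hold for a non-strategic agent, with $z^*=x$ and $Y=0$. Let $\partial_l$ denote differentiation in $\xi_l$, and put $b_l=(s-1)\partial_lF$. Then
$$g_l=\ell'(\phi)\,\partial_l\phi,\qquad\partial_l\phi=-y\langle P\mathbf e_l,z^*\rangle+b_l.\tag{4}$$

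**Bias.** Since $|b|\le\min\{C,\Lambda\sqrt h\}$, the limit in Claim 2 is within $C2^{-m}(1+h)$ of $b$. By passing to convergent subsequences, the same bound holds uniformly over $h\le4^m$, up to an error that vanishes as $\delta,\mathrm{err}\to0$. If $h>4^m$, then directly $|Y|+|b|\le Cm2^m\le Cm2^{-m}h$. Since $Y$ is bounded and $\mathbb E\,\mathrm{err}=o(1)$, summing over coordinates in (4) gives
$$\mathbb E\big|\mathbb E[\hat g\mid\xi]-g\big|\le Cdm2^{-m}\sqrt k+o(1)\le1/n.$$
This proves part 2.

**Second moment.** Consider the nonnegative measures
$$\nu_l=\partial_l^2c=\ell''(\phi)(\partial_l\phi)^2\,d\xi+s\,\ell'(\phi)\,\partial_l^2F,$$
and put $\Sigma=\sum_l\int q\,d\nu_l$. Both $\nu_l$ and $\partial_l^2F$ have mass $O(1)$ on each relevant line segment in direction $\mathbf e_l$. The function $q\,\ell'(\phi)$ is Lipschitz, uniformly over agents and ellipsoids. Fubini's theorem therefore gives
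$$\mathbb E[\ell'(\phi)\bar h\mid i=l]=\int q\,\ell'(\phi)\,d(\partial_l^2F)+o(1).$$
By Claim 1, $\mathbb E(\ell'(\phi)\,d\,Y)^2\le Cdm^2\Sigma+o(1)$.

The other term of $\tilde g$ has squared norm at most $C\|P\|^2$, which suffices for hinge loss. For logistic loss we have $\ell''(\phi)\ge1/C$. Moreover, Claim 2 applied at a fixed point of twice differentiability shows that $b_l^2\,d\xi\le\Lambda^2\,\partial_l^2F$. By (4), the second moment of this term is then at most $C\Sigma$.

It remains to compare $\Sigma$ with $J$. Since $\partial_l[(1-|\xi|^2)q]=-(2k+2)\xi_lq$, integration by parts gives
$$(2k+2)J=\sum_l\int(1-|\xi|^2)\,q\,d\nu_l.$$
So the region $|\xi|^2\le1/2$ contributes at most $(4k+4)J$ to $\Sigma$. Elsewhere $q\le2^{-k}q(0)$, and integrating $q$ over $\mathbb B/2$ shows that $q(0)\le(4/3)^k2^d/\mathrm{vol}(\mathbb B)$. A coordinate projection of $\mathbb B$ has $(d-1)$-volume at most $d\,\mathrm{vol}(\mathbb B)$. Hence
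$$\Sigma\le(4k+4)J+Cd^22^d(2/3)^k.$$
Our choice of $k$ now gives part 3 with $V=Cdm^2k$. ∎

### 3.3 A Nonexample

Our perturbations are small in value, but their curvature is not small. If their first two derivatives are small as well, the improvement disappears. The following theorem, proved in Appendix B, covers exactly linear scores in particular.

**Theorem 2.** *Let $d=1$, $K=[-2,2]$ and $R=6$, with logistic loss. Suppose a randomized learner uses only scores $\beta z+\psi(z)$ with $\beta\in K$, $\psi\in C^2$ and $|\psi|,|\psi'|,|\psi''|\le1/n$. Then some sequence of agents with quadratic costs forces $\mathbb E\mathcal R_S=\Omega(\sqrt n)$.*

## 4 Regret Minimization

This section uses only that the losses $c_t$ are convex, Lipschitz and bounded by $C$, and that the estimates satisfy parts 2 and 3 of Theorem 1 with $V\ge1$. Symbols from Sections 3.1 and 3.2 are reused with new meanings.

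### 4.1 Convex Optimization with Curvature-Bounded Noise

Set
$$p=\max\{2,\log(d+1)\},\qquad\gamma=\frac1{4(d+1)\log(3n)},\qquad\rho=\frac\gamma4,\qquad\alpha=\frac\gamma{16p},$$
$$\eta=\min\Big\{\frac\gamma{32pV},\ \frac1{16R\rho\sqrt{pWn}}\Big\}.$$
The state is a $(d+1)\times(d+1)$ matrix $B$. For $u\in\mathbb R^d$ write
$$Z(u)=B\binom1u=(z_0(u),z(u))\in\mathbb R\times\mathbb R^d.$$
Let $\Psi(B)=\|B^{-1}\|_p^2$, where $\|\cdot\|_p$ is the Schatten norm. For $v\in\mathbb R^d$ and $\xi\in\mathbb B$, define
$$X=\begin{pmatrix}0&-v^\top\\v&\frac12\xi v^\top\end{pmatrix}-\gamma\langle v,\xi\rangle I,\qquad T(v,\xi)=\begin{cases}I+X,&|v|\le1/4,\\I,&|v|>1/4.\end{cases}$$
The off-diagonal blocks move the center of the sampling ellipsoid. The block $\xi v^\top$ narrows it, on average, in directions of high curvature.

**Algorithm 1.** Start with $B=6I$. In each round, perform the first applicable step below, and repeat until a *Play* step has occurred.

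- *Inflate.* If $\Psi(B)>1$, add $6$ to every singular value of $B$.
- *Cut.* If $\rho\mathbb B\not\subseteq z(K)$, choose a unit vector $e$ with $\max_{u\in K}\langle e,z(u)\rangle<\rho$. Set $B\leftarrow T(\alpha e,e)B$.
- *Play.* Otherwise, define $\mu$ and $P$ by $z(\mu+P\xi)=\rho\xi$, so that $\mu+P\mathbb B\subseteq K$. Apply Theorem 1 to this ellipsoid, obtaining $\beta_t=\mu+P\xi$ and $\hat g$. Set $B\leftarrow T(\eta\hat g,\xi)B/(1+1/n)$.

The analysis rests on two lemmas. The first records what we need from convexity.

**Lemma 1.** *For every $Q\succeq0$ we have $\mathbb E[g^\top Q\xi]\ge0$. In particular, $J\ge0$. For every $u=\mu+Pw\in K$ and $a\in\mathbb B$,*
$$\mathbb E\big[(1+\langle a,\xi\rangle)\langle g,w\rangle\big]\le2J-\big(\mathbb Ec(\beta)-c(u)\big).$$

*Proof.* Let $\xi'$ be the reflection of $\xi$ in the hyperplane orthogonal to a unit vector $e$. Monotonicity of $g$ gives $\langle g(\xi)-g(\xi'),e\rangle\langle\xi,e\rangle\ge0$. Taking expectations proves the first statement for $Q=ee^\top$, and hence for all $Q\succeq0$.

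Put $D=c(\mu)-c(\beta)+\langle g,\xi\rangle$. Convexity gives $D\ge0$ and $\langle g,w\rangle\le c(u)-c(\mu)+D$. Multiply the latter by $1+\langle a,\xi\rangle$, which lies in $[0,2]$ and has mean $1$. The resulting expectation is at most
$$c(u)-c(\mu)+2\mathbb ED=2J+c(u)+c(\mu)-2\mathbb Ec(\beta).$$
Finally, $c(\mu)\le\mathbb Ec(\beta)$. ∎

The second lemma tracks three potentials. Define $\Phi(Z)=2|Z|-z_0$. This function is $3$-Lipschitz and satisfies $|Z|\le\Phi(Z)\le3|Z|$.

**Lemma 2.** *Let $T=T(v,\xi)$ and $\theta=\frac12-\gamma(d+1)\in[\frac14,\frac12]$. For $Z\neq0$ and invertible $B$,*
$$\Phi(TZ)\le\Phi(Z)+\Big(1+\frac{\langle z,\xi\rangle}{|Z|}\Big)\langle v,z\rangle+\big(10|v|^2-\gamma\langle v,\xi\rangle\big)\Phi(Z),\tag{5}$$
$$\log\det T\ge\theta\langle v,\xi\rangle-4|v|^2,\tag{6}$$
$$\Psi(TB)\le\Psi(B)\big(1-v^\top Q\xi+2\gamma\langle v,\xi\rangle+16p|v|^2\big),\tag{7}$$
*where $0\preceq Q\preceq I$ depends only on $B$.*

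*Proof.* If $|v|>1/4$, then $T=I$, and in each inequality the quadratic term dominates the linear terms. So assume $|v|\le1/4$. Then $\|X\|_F\le2|v|\le1/2$ and $\|T^{-1}\|\le2$.

For (5), use
$$|Z+XZ|\le|Z|+\frac{\langle Z,XZ\rangle}{|Z|}+\frac{|XZ|^2}{2|Z|},$$
together with $\langle Z,XZ\rangle=\frac12\langle z,\xi\rangle\langle v,z\rangle-\gamma\langle v,\xi\rangle|Z|^2$ and $(XZ)_0=-\langle v,z\rangle-\gamma\langle v,\xi\rangle z_0$.

For (6), the power series of the logarithm gives $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2$.

For (7), we use the inequality of Ball et al. (1994): for $p\ge2$ and all matrices $M,E$,
$$\|M+E\|_p^2+\|M-E\|_p^2\le2\|M\|_p^2+2(p-1)\|E\|_p^2.$$
It implies that $\|M+E\|_p^2$ exceeds its linearization at $M$ by at most $(p-1)\|E\|_p^2$. Take $M=B^{-1}$ and $E=M(T^{-1}-I)$. The matrix $H=(M^\top M)^{p/2}/\|M\|_p^p$ is positive semidefinite with trace one, and
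$$\frac{\Psi(TB)}{\Psi(B)}\le1+2\operatorname{tr}\big(H(T^{-1}-I)\big)+16(p-1)|v|^2.$$
Now $T^{-1}-I=-X+X^2T^{-1}$ and $\|X^2T^{-1}\|\le8|v|^2$. If $Q$ is the lower right block of $H$, then $2\operatorname{tr}(HX)=v^\top Q\xi-2\gamma\langle v,\xi\rangle$. ∎

**Theorem 3.** *Algorithm 1 terminates, and for every $u\in K$,*
$$\mathrm{Reg}(u):=\mathbb E\sum_{t=1}^n\big(c_t(\beta_t)-c_t(u)\big)\le O\big(\sqrt{pWn}+pVd^2\log^2n\big).$$

*Proof.* Write $\Phi_u=\Phi(Z(u))$. Initially $\Phi_u\le36R$, $\det B\ge1$ and $\Psi<1/4$. Before any Cut or Play step we have $\|B^{-1}\|\le1$, so $\Phi_u\ge1$.

*Inflate.* The matrix changes by six times an orthogonal matrix, so $\Phi_u$ grows by at most $36R$. The determinant increases. Afterwards $\Psi\le(d+1)^{2/p}/36<1/4$, so $\Psi$ falls by at least $3/4$.

*Cut.* By (5), $\Phi_u$ changes by at most $\alpha(2\rho+10\alpha-\gamma)\Phi_u\le0$. By (6), $\log\det B$ grows by at least $\alpha/8$. By (7), $\Psi$ grows by at most $3\gamma\alpha$.

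*Play.* We first bound $P$. If $B^{-1}(0,\rho\xi)=(a_0,a)$, then $z(\mu)=0$ implies $P\xi=a-a_0\mu$. Hence $\|P\|\le2R\rho$. Condition on the past and put $v=\eta\hat g$. Part 3 of Theorem 1 and the choice of $\eta$ give
$$16p\,\mathbb E|v|^2\le\frac{\gamma\eta J}2+\frac1{2n}.\tag{8}$$
By part 2, replacing $v$ by $\eta g$ in the linear terms of (5) changes their expectation by at most $3\eta\Phi_u/n\le\Phi_u/(2n)$. Apply Lemma 1 with $a=z(u)/|Z(u)|$ and $w=z(u)/\rho$, and use (8). This yields
$$\mathbb E\Phi(TZ(u))\le\Big(1+\frac1n\Big)\Phi_u-\eta\rho\big(\mathbb Ec_t(\beta_t)-c_t(u)\big)+\frac{\gamma\eta J}2(1-\Phi_u).$$
The last term is nonpositive. Treating (6) and (7) in the same way, and including the division by $1+1/n$, we obtain the expected increments
$$\mathbb E\,\Delta\Phi_u\le-\frac{\eta\rho}{1+1/n}\big(\mathbb Ec_t(\beta_t)-c_t(u)\big),$$
$$\mathbb E\,\Delta\log\det B\ge\frac{\eta J}8-\frac{2(d+1)}n,$$
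$$\mathbb E\,\Delta\Psi\le\Big(1+\frac3n\Big)\Big(1+3\gamma\eta J+\frac1n\Big)-1\le12\gamma\eta J+\frac7n.$$

*Termination.* The vectors $(1,u)$ for $u\in\{0,\mathbf e_1,\dots,\mathbf e_d\}$ have determinant one. Hadamard's inequality therefore gives
$$\det B\le\Phi_0\Phi_{\mathbf e_1}\cdots\Phi_{\mathbf e_d}.\tag{9}$$
Every Play step multiplies $\Phi_u$ by at most $5$, multiplies $\det B$ by at least $4^{-(d+1)}$, and raises $\Psi$ by at most $16$. After $N_1$ inflations and $N_2$ cuts, (9) and $\Psi\ge0$ thus imply
$$\alpha N_2/8\le C_{n,d}+(d+1)\log(1+N_1),\qquad3N_1/4\le1+16n+N_2.$$
So the total number of steps is bounded deterministically, and we may sum the expected increments.

*Summing.* Let $N$ be the expected number of inflations, and put $\Pi=\mathbb E[\alpha\cdot\#\text{cuts}+\eta\sum_tJ_t]$. At the end of the run,
$$\mathbb E\Phi_u+\frac{\eta\rho}{1+1/n}\mathrm{Reg}(u)\le36R(1+N),\tag{10}$$
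$$\mathbb E\log\det B\ge\Pi/8-2(d+1),\qquad N\le16\gamma\Pi+10.\tag{11}$$
Since $\mathrm{Reg}(u)\ge-Cn$, (10) gives $\mathbb E\Phi_u\le C(n+N)$ for all $u\in K$. By (9) and Jensen's inequality, $\mathbb E\log\det B\le(d+1)\log(C(n+N))$. Substituting into (11) gives
$$N\le C+\frac{32\log(n+N)}{\log(3n)}\le C+32\log(1+N).$$
Hence $N=O(1)$. Now (10) gives $\mathrm{Reg}(u)\le O(1/(\eta\rho))$, which is the stated bound. ∎

By part 1 of Theorem 1, the learner's total loss is within $1$ of $\sum_tc_t(\beta_t)$. Substituting the values of $V$ and $W$ proves our main result.

**Corollary 1.** *For every $\varepsilon>0$ there is a learner using only $\varepsilon$-linear scores such that, for every sequence of agents,*
$$\mathbb E\mathcal R_S\le\begin{cases}O\big(d^4\log^6(nd)\big)&\text{for logistic loss},\\[2pt]O\big(\sqrt{n\log(2d)}+d^4\log^6(nd)\big)&\text{for hinge loss}.\end{cases}$$
*The constants depend only on $R$.*

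As is usual for logarithmic regret with logistic loss, the constant in the first bound is exponential in the range of the scores. This enters through the lower bound on $\ell''$.

## 5 Discussion and Open Questions

The $\sqrt n$ cost of learning from revealed preferences under logistic loss comes from exact linearity of the score. Two questions remain about how cheaply it can be avoided.

The first concerns dimension. With full information, logistic regret $O(d\log n)$ is attainable (Hazan et al., 2007). We obtain $d^4$ in general and $d^2$ for well-conditioned quadratic costs, up to logarithms. What is the right power of $d$?

The second concerns precision. Claim 3 gives no useful lower bound on $\delta$, so we do not claim polynomial bit complexity or tolerance to imperfect agents for general costs. Is polylogarithmic regret possible for all homogeneous costs when agents optimize only to inverse-polynomial accuracy?

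## A An Explicit Bound for Quadratic Costs

**Theorem 4.** *Suppose $f_t(w)=\frac12w^\top H_t^{-1}w$ with unknown $R^{-1}I\preceq H_t\preceq RI$, and let $0<\delta\le1/(nd)$. For logistic loss, there is a learner with smooth $\delta^2$-linear scores and expected regret $O(d^2\log n)$. The bound holds even if agents maximize their utility only to within $\delta^4$.*

*Proof.* At the current point $\beta$, draw $U$ uniformly from the unit sphere and $\omega$ uniformly from $[0,2\pi]$. Put $v=\beta+U$ and $\kappa=1/(2R(R+1)^2)$, and publish
$$S(z)=\langle\beta,z\rangle+\kappa\delta^2\cos\vartheta(z),\qquad\vartheta(z)=\langle v,z\rangle/\delta+\omega.$$
A strategic agent's objective is $1/(2R)$-strongly concave. Writing $\vartheta=\vartheta(\hat x)$, her exact response satisfies
$$\hat x=x+H\beta-\kappa\delta(\sin\vartheta)Hv.$$
With $h=v^\top Hv$, it follows that $\vartheta+\kappa h\sin\vartheta=\vartheta(x+H\beta)$, which is uniform modulo $2\pi$ given $U$. Since $\kappa h\le1/2$, the phase $\vartheta$ has conditional density $(1+\kappa h\cos\vartheta)/(2\pi)$. Therefore
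$$\mathbb E[\cos\vartheta\mid U]=\kappa h/2,\qquad\mathbb E\big[(d/\kappa)\,U\cos\vartheta\big]=H\beta.$$
The estimate $\hat g=\ell'(S(\hat x))\big(\hat x+(d/\kappa)U\cos\vartheta\big)$ thus has norm $O(d)$. Its mean is within $O(d\delta)$ of $\nabla c(\beta)=\ell'(\phi)(x+2H\beta)$, and the loss is within $O(\delta)$ of $c(\beta)$. An optimization error of $\delta^4$ moves the response by $O(\delta^2)$ and the phase by $O(\delta)$, so these bounds persist. In non-strategic rounds we use the exact gradient.

We finish with a Newton-type update, as in Hazan et al. (2007). On $K$ we have $\nabla^2c_t\succeq M_t$, where $M_t=I/C$ in strategic rounds and $M_t=x_tx_t^\top/C$ otherwise. Write $|u|_A^2=u^\top Au$, and set
$$A_t=I+\sum_{\tau\le t}M_\tau,\qquad\beta_{t+1}=\arg\min_{u\in K}\ \langle\hat g_t,u\rangle+\tfrac12|u-\beta_t|_{A_t}^2.$$
For every $u\in K$, the projection inequality gives
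$$2\langle\hat g_t,\beta_t-u\rangle-|\beta_t-u|_{M_t}^2\le|\beta_t-u|_{A_{t-1}}^2-|\beta_{t+1}-u|_{A_t}^2+|\hat g_t|_{A_t^{-1}}^2.$$
Summing bounds the expected regret by $O(1+nd\delta)+\frac12\mathbb E\sum_t|\hat g_t|_{A_t^{-1}}^2$. The $j$th strategic round contributes $O(d^2/j)$. A non-strategic round contributes $O(\log(\det A_t/\det A_{t-1}))$, and these terms sum to $O(d\log n)$. ∎

## B Missing Proofs in Section 3

### Proof of Claim 3

As a function of $\xi_i\in[-2,2]$, $F(\mu+P\xi)$ belongs to the set $\mathcal G$ of convex, $C$-Lipschitz functions bounded by $C$. This set is compact in the uniform norm. The integral $E_\delta=\int_{-1}^1\mathrm{err}\,d\xi_i$ defines a function $E_\delta:\mathcal G\to[0,2]$.

Uniform convergence of convex functions implies almost everywhere convergence of their derivatives. By dominated convergence, each $E_\delta$ is therefore continuous. A convex function has a second-order expansion almost everywhere, so $E_\delta\to0$ pointwise on $\mathcal G$ as $\delta\to0$.

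By the Riesz representation theorem and dominated convergence, the sequence $(E_{\zeta/l})_{l\ge1}$ tends weakly to zero in $C(\mathcal G)$. Mazur's lemma states that a weak limit is a norm limit of finite convex combinations. Some such combination thus has supremum at most $\zeta$, and its coefficients give the distribution of $\delta$. ∎

### Proof of Theorem 2

Let $n$ be large. All agents are strategic, with cost $w^2/(2a)$ and feature $x_t=X_t-a$, for a parameter $a\in[1,3]$. The $X_t$ are independent with density $\varphi^2$, where $\varphi(x)=\sqrt2\sin(\pi x)$ on $[-2,-1]$ and $\varphi=0$ elsewhere.

The response solves $\hat x=X+a(\beta-1+\psi'(\hat x))$. The expected loss is therefore within $O(1/n)$ of
$$\mathcal L_a(\beta)=\mathbb E\,\ell\big(\beta X+a\beta(\beta-1)\big).$$
On $K$ we have $1/C\le\mathcal L_a''\le C$. If $\beta_a^*$ minimizes $\mathcal L_a$ on $K$, then
$$\mathbb E\mathcal R_S\ge\frac1C\,\mathbb E\sum_t(\beta_t-\beta_a^*)^2-O(1).\tag{12}$$
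The derivative $\mathcal L_a'(1)=\mathbb E[\ell'(X)(X+a)]$ vanishes at some $a_0\in[1,2]$. Put $a_1=a_0+n^{-1/4}$. Then $\beta^*_{a_0}=1$ and $|\beta^*_{a_1}-1|\ge n^{-1/4}/C$.

The square root of the density of the response is
$$\varphi\big(z-a(\beta-1+\psi'(z))\big)\sqrt{1-a\psi''(z)}.$$
It has bounded support and is $C(|\beta-1|+1/n)$-Lipschitz in $a$. So the response densities $p_0,p_1$ under $a_0,a_1$ have Hellinger affinity
$$\int\sqrt{p_0p_1}\ge1-Cn^{-1/2}\big((\beta-1)^2+n^{-2}\big).$$

Fix a small constant $b>0$, and let $\mathcal E$ be the event that $\sum_t(\beta_t-1)^2\le b\sqrt n$. If $\Pr_{a_0}(\mathcal E)\le3/4$, then (12) gives regret $\Omega(\sqrt n)$ under $a_0$.

Otherwise, modify the learner so that she switches permanently to the score $z$ just before her sum would exceed $b\sqrt n$. The event $\mathcal E$ is the event that she never switches. Conditional on her random seed, backward induction over the rounds shows that her two transcript distributions have affinity at least $1-C(b+1/n)$. For small $b$, their total variation distance is therefore at most $1/4$, and $\Pr_{a_1}(\mathcal E)\ge1/2$. On $\mathcal E$,
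$$\sum_t(\beta_t-\beta^*_{a_1})^2\ge\frac n2(\beta^*_{a_1}-1)^2-b\sqrt n=\Omega(\sqrt n).$$
So (12) gives regret $\Omega(\sqrt n)$ under $a_1$. In either case, some fixed realization of $X_1,\dots,X_n$ attains the bound. ∎
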